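\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\grad}{\operatorname{grad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}
\newcommand{\T}{\mathsf T}
\newcommand{\SU}{\mathrm{SU}}

\title{Randomized Gradient Descents from a Given Initial Point:\\ Saddle Avoidance for Analytic Costs and the Stabilizer Codes\\ That Trap Ground-State Preparation}
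\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Riemannian gradient descent in which each step follows one of finitely many spanning vector fields, drawn independently with fixed probabilities. We assume real-analytic data, compact sublevel sets, and a constant step size small enough that the steps are cost-decreasing diffeomorphisms. From \emph{every} initial point, the iterates then converge almost surely to a critical point whose Hessian is positive semidefinite on the span of all directions that the algorithm can ever use. In particular, if none of the directional derivatives vanishes at the initial point, all strict saddles are avoided almost surely, including degenerate and non-isolated ones.

Our main application is energy minimization of a pure $n$-qubit state along random Pauli directions, with exact derivatives. For every Hamiltonian and every initial state that is not an eigenvector, the limit energy is almost surely the lowest eigenvalue of the Hamiltonian on the smallest invariant \emph{stabilizer code} containing that state. No overlap with a ground state is required. We also show that, after a small Gaussian perturbation of the initial state and with a smaller step size, $\tilde O(2^n/\varepsilon^2)$ uniformly random Pauli steps reach energy error $\varepsilon$, relative to the spectral width, with probability $0.99$.
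\end{abstract}

\section{Introduction}\label{sec:intro}

The idea of solving eigenvalue problems by gradient flows on groups and their orbits was developed by \citet{Bro91} and \citet{HM94}. It has returned in quantum computing, where a gradient step on the unitary group appends a gate to a circuit. Since the full gradient has exponentially many components, \citet{WK23} kept only those in a fixed subspace, which creates artificial minima. \citet{MEA23} instead drew a fresh direction in each step, and observed that a unitary 2-design makes this step efficient. Random Pauli directions have since been implemented on hardware \citep{Pervez25} and studied within a retraction framework \citep{Lai26}.

The convergence theory of this method was begun by \citet{MADS24}. They consider Morse--Bott costs with Haar-distributed or finitely many directions, and aim at a guarantee that deterministic descent cannot give: convergence to a local minimum from \emph{every} non-critical initial point. Such a guarantee matters because quantum algorithms start from highly structured states, about which a statement for almost every initial point says nothing.

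For finitely many directions, however, the guarantee can fail. Take two qubits, the Hamiltonian $A=\operatorname{diag}(2,3,0,1)/3$, and the initial state $(|00\rangle+|01\rangle)/\sqrt2$. Let the directions be the Pauli strings, which up to signs form an orbit of the Clifford 2-design. Every string that flips the first qubit has zero directional derivative, and this never changes. Hence the ground state $|10\rangle$ is not approached. We therefore ask: \emph{given the cost function and the initial point, where does the algorithm go?}

\smallskip
Existing saddle-avoidance theorems do not answer this. For deterministic methods, \citet{Lee19} exclude an unspecified null set of initial points. \citet{CLL25} do the same for randomized coordinate descent with constant step size and non-degenerate saddles. Closest to our question is the work of \citet{CLL23}, which treats individual initial points. It needs random step sizes, non-degenerate saddles, and the hypothesis that each coordinate vector has a component in the unstable subspace of the linearized dynamics. These results need much less smoothness than ours. But the last hypothesis excludes Hessians that split into a positive and a negative block, and such splittings occur already for diagonal Hamiltonians. Escape is then decided by nonlinear terms, possibly of high order. Methods that inject additional noise \citep{Jin17,RTL23} bypass the question by changing the algorithm.

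We show that for analytic data, escape depends only on whether certain directional derivatives vanish on the whole set of reachable points. The proof runs two trajectories with the same random directions. This device comes from \citet{Jin17}, where injected noise supplies the two starting points. Here both points are produced by the algorithm itself, in a bounded number of steps.

\subsubsection*{Structure and Main Results}

Sec.~\ref{sec:prelim} fixes the setting (Assumption~\ref{assump}). In Sec.~\ref{sec:conv} we call a direction \emph{active} if its directional derivative is non-zero at some point reachable from the initial point. Thm.~\ref{thm:main} shows that the Hessian at the limit is almost surely positive semidefinite on the span of the active directions. Cor.~\ref{coro:check} turns this into a test that only involves the initial point. Sec.~\ref{sec:examples} gives low-dimensional examples, one of which shows that smoothness cannot replace analyticity.

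Sec.~\ref{sec:quantum} treats ground-state preparation. Its central result, Thm.~\ref{thm:code}, concerns random Pauli descent from any pure state $\psi_0$ that is not an eigenvector of the Hamiltonian $A$. It states that
\[
\lim_{k\to\infty}\langle\psi_k,A\psi_k\rangle=\lambda_{\min}\big(A|_{\mc C}\big)\qquad\text{almost surely},
\]
where $\mc C$ is the smallest $A$-invariant stabilizer code containing $\psi_0$. Thus the example above exhibits the only obstruction there is. Thm.~\ref{thm:rate} adds an iteration bound for randomly perturbed initial states.

\section{Analytic Cost Functions and Projected Gradient Steps}\label{sec:prelim}

\subsection{Basic Concepts}

Let $M$ be a connected complete Riemannian manifold, $f:M\to\R$ a cost function, and $\xi_1,\dots,\xi_m$ vector fields on $M$. For a step size $\eta>0$ put
\[
g_j(x)=\langle\grad f(x),\xi_j(x)\rangle,\qquad T_j(x)=\exp_x\big(-\eta\,g_j(x)\,\xi_j(x)\big).
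\]
We write $H_z$ for the Hessian of $f$ at a critical point $z$. If $H_z$ has a negative eigenvalue, $z$ is a \emph{strict saddle}. The following is in force throughout Secs.~\ref{sec:prelim} and~\ref{sec:conv}.

\begin{assumption}\label{assump}\leavevmode
\begin{enumerate}[(a)]
\item The manifold, its metric, $f$ and the $\xi_j$ are real analytic. The sublevel sets of $f$ are compact, and the $\xi_j$ span every tangent space.
\item There is $\ell>0$ with $|\frac{d^2}{dt^2}f(\exp_x(t\xi_j(x)))|\le\ell$ for all $x,t,j$, and $\eta<1/\ell$.
\item Each $T_j$ is a diffeomorphism of $M$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:diffeo}
On a compact manifold, (b) and (c) hold for all small $\eta$. If the integral curves of the $\xi_j$ are geodesics, then (c) follows from (b). Indeed, on each such curve $T_j$ acts as $t\mapsto t-\eta f'(t)$, which is bijective. Moreover, $DT_j$ is the differential of the flow of $\xi_j$ composed with $\mathrm{id}-\eta\,\xi_j\otimes dg_j$, whose determinant is $1-\eta f''>0$. This covers coordinate descent on $\R^N$ and all applications in Sec.~\ref{sec:quantum}.
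\end{remark}

Taylor's formula and (b) give
\begin{equation}\label{eq:descent}
f(T_jx)\le f(x)-\tfrac\eta2\,g_j(x)^2 .
\end{equation}
In a chart around a critical point $z$, with $u_j=\xi_j(z)$, we have
\begin{equation}\label{eq:linear}
dg_j(z)=u_j^\top H_z,\qquad DT_j(z)=\mathrm{id}-\eta\,u_ju_j^\top H_z,\qquad \eta\,u_j^\top H_zu_j\le1 .
\end{equation}

\subsection{Two Consequences of Analyticity}

We use the following classical facts.

\begin{proposition}\label{prop:analytic}
Let $K\subset M$ be compact.
\begin{enumerate}[(i)]
\item For every $c\in\R$ there are $a_*\in(0,1]$, $\theta\in(\frac12,1)$ and $C>0$ such that $|f(x)-c|^\theta\le C\|\grad f(x)\|$ for all $x\in K$ with $|f(x)-c|\le a_*$.
\item Every family of real-analytic functions on $M$ has a finite subfamily with the same common zeros in $K$.
\end{enumerate}
\end{proposition}

Part (i) is the gradient inequality of \citet{Loja65}, applied on a finite cover of $K\cap f^{-1}(c)$. For (ii), cover $K$ by finitely many closed coordinate cubes. The ring of germs of analytic functions along such a cube is Noetherian \citep{Frisch67}.

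\section{Algorithm and Convergence}\label{sec:conv}

Fix $x_0\in M$ and probabilities $p_1,\dots,p_m$ with $p:=\min_jp_j>0$. The algorithm is
\begin{equation}\label{eq:alg}
x_{k+1}=T_{j_k}(x_k),\qquad j_0,j_1,\dots\ \text{i.i.d.},\qquad\Pr(j_k=j)=p_j .
\end{equation}
By \eqref{eq:descent}, each $T_j$ maps the compact set $K=\{f\le f(x_0)\}$ into itself. For a word $w=(i_1,\dots,i_r)$ of length $|w|=r\ge0$, let $T_w=T_{i_r}\circ\dots\circ T_{i_1}$.

\begin{definition}
The index $j$ is \emph{active at $x$} if $g_j(T_wx)\ne0$ for some word $w$. We write $Z_j$ for the set of points at which $j$ is not active, and $S$ for the set of indices active at $x_0$.

At a critical point $z$, join two indices $i,j$ if $H_z(\xi_i,\xi_j)\ne0$. The connected components of this graph are the \emph{blocks} at $z$. A block $I$ is \emph{unstable} if the matrix $(H_z(\xi_i,\xi_j))_{i,j\in I}$ has a negative eigenvalue.
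\end{definition}

\subsection{Basic Properties}

Activity is never lost, and it can always be witnessed within a bounded number of steps.

\begin{lemma}\label{lem:active}
Let $x\in K$ and let $i,j$ be indices. Then $j$ is active at $x$ if and only if it is active at $T_ix$. In that case $g_j(T_wx)\ne0$ for some word with $|w|\le n_0$, where $n_0$ does not depend on $x\in K$.
\end{lemma}

\begin{proof}
The bound $n_0$ comes from Prop.~\ref{prop:analytic}(ii), applied to the functions $g_j\circ T_w$. Clearly $T_iZ_j\subset Z_j$. Each of the decreasing sets $T_i^rZ_j$ is the common zero set of the analytic functions $g_j\circ T_w\circ T_i^{-r}$. Hence $K\cap T_i^rZ_j=K\cap T_i^{r+1}Z_j$ for some $r$. If $T_ix\in Z_j$, then $T_i^{r+1}x$ lies in the left side, hence in the right side. Injectivity gives $x\in Z_j$.
\end{proof}

For $\Lambda\ge1$ and $\nu=1,2,\dots$ put $L_\nu=\Lambda\log_2(\nu+1)$. Call an index sequence \emph{$\Lambda$-fair} if it can be cut into consecutive \emph{epochs} such that epoch $\nu$ has length at most $L_\nu$ and contains every index. The random sequence in \eqref{eq:alg} fails to be $\Lambda$-fair with probability at most $m\sum_\nu(1-p)^{\lfloor L_\nu\rfloor}$, which tends to $0$ as $\Lambda\to\infty$.

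The next lemma adapts the usual \L{}ojasiewicz argument \citep[cf.][]{AMA05} to fair sequences.

\begin{lemma}\label{lem:length}
Given $c\in\R$ and $\Lambda\ge1$, there are $a_*,b\in(0,1]$ and $C>0$ with the following property. Suppose that a trajectory in $K$ is driven by a $\Lambda$-fair sequence and satisfies $c\le f\le c+a$ at all times, where $a\le a_*$. Then the total length of its steps from epoch $\nu$ onwards is at most $C(a/\nu)^b$, and it converges to a critical point.
\end{lemma}

\begin{proof}
Take $a_*,\theta$ from Prop.~\ref{prop:analytic}(i). Let $y_\nu$ be the point at the start of epoch $\nu$, let $a_\nu=f(y_\nu)-c$, and let $\sigma_\nu$ be the sum of $|g_{j_k}(x_k)|$ over that epoch. The steps of the epoch have total length at most $C\sigma_\nu$. Every index occurs, the $g_j$ are Lipschitz on $K$, and the $\xi_j$ span. Therefore $\|\grad f(y_\nu)\|\le C\sigma_\nu$. With \eqref{eq:descent} and Cauchy--Schwarz we obtain
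\begin{equation}\label{eq:loj}
a_\nu^\theta\le C\sigma_\nu,\qquad\sigma_\nu^2\le CL_\nu(a_\nu-a_{\nu+1}).
\end{equation}
Once $a_\nu=0$, the trajectory is constant. As long as $a_{\nu+1}>0$, convexity gives
\[
a_{\nu+1}^{1-2\theta}-a_\nu^{1-2\theta}\ge(2\theta-1)a_\nu^{-2\theta}(a_\nu-a_{\nu+1})\ge1/(CL_\nu).
\]
Summing, and using $2\theta-1<1$, we find $a_\nu\le\min(a,C/\nu)\le C\sqrt{a/\nu}$.

Dividing the two inequalities in \eqref{eq:loj} and using concavity gives $\sigma_\nu\le CL_\nu(a_\nu^{1-\theta}-a_{\nu+1}^{1-\theta})$. We sum this over dyadic ranges. With $b=(1-\theta)/4$,
\[
\sum_{\mu\ge\nu}\sigma_\mu\le C\sum_{i\ge0}L_{2^{i+1}\nu}\Big(\frac a{2^i\nu}\Big)^{2b}\le C(a/\nu)^b .
\]
So the trajectory converges. Its limit is critical because $\sigma_\nu\to0$.
\end{proof}

\begin{corollary}\label{coro:limit}
Almost surely $x_k$ converges to a critical point $x_\infty$.
\end{corollary}

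\begin{proof}
Almost surely the index sequence is $\Lambda$-fair for some $\Lambda$. After deleting finitely many epochs it is $\Lambda'$-fair for some $\Lambda'$. Apply Lem.~\ref{lem:length} with $c=\lim_kf(x_k)$ to a late tail.
\end{proof}

\subsection{Escaping Saddle Points}

We first show that an unstable block produces two reachable points whose difference is a direction of negative curvature. This works however small the derivatives in that block are, compared with the others. In this subsection we use a fixed chart around the critical point $e$, with Euclidean norm $|\cdot|$.

\begin{lemma}\label{lem:words}
Let $I$ be an unstable block at $e$. There are $\kappa>0$, $n_1\in\mathbb N$ and a neighborhood $U_1$ of $e$ with the following property. If $x\in U_1$ and $g_j(x)\ne0$ for some $j\in I$, then there are words $w,w'$ of length at most $n_1$ such that $v=T_wx-T_{w'}x$ satisfies
\[
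v\ne0,\qquad v^\top H_ev\le-\kappa|v|^2 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma=(H_e(\xi_i,\xi_j))_{i,j\in I}$, and let $(\mathbf e_j)$ be the standard basis of $\R^I$. For $\gamma\in\R^I$ consider the affine maps
\[
t\mapsto t-\eta\,(\gamma+\Gamma t)_j\,\mathbf e_j,\qquad j\in I .
\]
For a word $w$ with letters in $I$, let $t_w=t_w(\gamma)$ be the image of $0$ under the corresponding composition. It is linear in $\gamma$. Let $\mc D$ be the set of all differences $t_w-t_{w'}$. We claim that if $\gamma\ne0$, then $t^\top\Gamma t<0$ for some $t\in\mc D$.

Let $I_0$ be the set of $j\in I$ with $(\gamma+\Gamma t_w)_j\ne0$ for some $w$. It is non-empty. If $j\in I_0$, appending $j$ to such a word changes $t_w$ by a non-zero multiple of $\mathbf e_j$. It thereby changes $(\gamma+\Gamma t_w)_i$ whenever $\Gamma_{ij}\ne0$, so these $i$ lie in $I_0$. Since $I$ is connected, $I_0=I$, and $\mc D$ spans $\R^I$.

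The set $\mc D$ is invariant under the linear maps $B_j=\mathrm{id}-\eta\,\mathbf e_j\mathbf e_j^\top\Gamma$. Since $\eta\Gamma_{jj}\le1$,
\[
(B_jt)^\top\Gamma B_jt\le t^\top\Gamma t-\eta(\Gamma t)_j^2 .
\]
Let $B$ be the product of all $B_j$ in some order, and suppose that $t^\top\Gamma t\ge0$ on $\mc D$. Apply the $B_j$ cyclically to a vector of $\mc D$. The decrements above are summable, so the steps tend to zero. As every index occurs in each cycle, $\Gamma B^kt\to0$ for $t\in\mc D$. By linearity this holds for all $t\in\R^I$, and hence $(B^kt)^\top\Gamma B^kt\to0$. For a vector with $t^\top\Gamma t<0$ this contradicts monotonicity. The claim follows.

By homogeneity and compactness of the unit sphere, there are $n_1$ and $c>0$ such that for every $\gamma$ some difference $t=t_w-t_{w'}$ with $|w|,|w'|\le n_1$ satisfies $t^\top\Gamma t\le-c|\gamma|^2$. Now take $\gamma=(g_i(x))_{i\in I}$. By \eqref{eq:linear} and induction on the length, all words with letters in $I$ and $|w|\le n_1$ satisfy
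\[
T_wx-x=\sum_{i\in I}(t_w)_i\,\xi_i(e)+o(1)|\gamma|,\qquad(g_i(T_wx))_{i\in I}=\gamma+\Gamma t_w+o(1)|\gamma|
\]
as $x\to e$. The errors are proportional to $|\gamma|$ because each of these steps has length $O(|\gamma|)$. For $x$ near $e$ we get $v^\top H_ev\le-\frac c2|\gamma|^2$ and $|v|\le C|\gamma|$.
\end{proof}

Two such points cannot both be captured when they are driven by the same fair sequence. For a neighborhood $U$ of $e$, let $\Sigma(e,U)$ be the set of critical points $z\in U\cap K$ with $\operatorname{rank}H_z=\operatorname{rank}H_e$.

\begin{lemma}\label{lem:pair}
Let $e\in K$ be critical, $\kappa>0$ and $\Lambda\ge1$. Every sufficiently small neighborhood $U$ of $e$ has the following property. Let $y_0\ne y_0'$ be points of $U\cap K$ whose difference $v_0$ satisfies $v_0^\top H_ev_0\le-\kappa|v_0|^2$. Then their trajectories $y_k,y_k'$ under a common $\Lambda$-fair sequence do not both converge to points of $\Sigma(e,U)$.
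\end{lemma}

\begin{proof}
Suppose they do. Put
\[
z=\lim y_k,\qquad H=H_z,\qquad u_j=\xi_j(z),\qquad v_k=y_k'-y_k,\qquad q(v)=-v^\top Hv .
\]
We will choose a small $\alpha\in(0,1]$, then a small $\varrho>0$, and then $U$. The constants $C$ below depend on none of these, nor on the trajectories or the epoch.

Because of the rank condition, the non-zero eigenvalues of $H$ stay away from $0$ when $U$ is small. Hence
\begin{equation}\label{eq:qH}
q(v)\le C|Hv|^2\qquad\text{for all }v .
\end{equation}
By Prop.~\ref{prop:analytic}(i), all critical points in $U\cap K$ have the value $f(e)$. So Lem.~\ref{lem:length} applies to both trajectories with $c=f(e)$. Put $s_\nu=\varrho\,\nu^{-b/2}$. For small $U$, both trajectories stay in the chart, and each has Euclidean length at most $s_\nu^2$ from epoch $\nu$ onwards. By the choice of $\varrho$ we can make $s_\nu L_\nu^4/\alpha^2$ as small as we like, simultaneously for all $\nu$.

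We prove by induction that the difference $v$ at the start of epoch $\nu$ satisfies
\begin{equation}\label{eq:induction}
q(v)\ge q(v_0)>0,\qquad q(v)\ge\frac{\alpha^2}{L_\nu^2}|v|^2,\qquad|v|\le s_\nu .
\end{equation}
Since $s_\nu\to0$, the first and third inequalities then contradict each other. For $\nu=1$, \eqref{eq:induction} holds if $\alpha^2\le\kappa/2$ and $U$ is small.

Assume \eqref{eq:induction}, write $L=L_\nu$ and $s=s_\nu$, and let $v^+$ be the difference at the end of the epoch. During the epoch both trajectories lie within $4s$ of $z$. So \eqref{eq:linear} gives
\begin{equation}\label{eq:step}
v_{k+1}=v_k-\eta h_ku_{j_k}+r_k,\qquad h_k=u_{j_k}^\top Hv_k,\qquad|r_k|\le Cs|v_k| .
\end{equation}
Let $\sigma=\sum|h_k|$ and $V=\max|v_k|$ over the epoch. Throughout the epoch, including its end, $|v_k-v|\le C\sigma+CLsV$. In particular $V\le2|v|+C\sigma$. Every index occurs and the $u_j$ span, so
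\[
|Hv|\le C\sigma+CLs|v| .
\]
On the other hand, \eqref{eq:qH} and \eqref{eq:induction} give
\begin{equation}\label{eq:vH}
|v|\le CL|Hv|/\alpha .
\end{equation}
Thus the term $CLs|v|$ can be absorbed, and we obtain in turn
\begin{equation}\label{eq:epoch}
|Hv|\le C\sigma,\qquad V\le CL\sigma/\alpha,\qquad|v^+-v|\le C\sigma .
\end{equation}

By \eqref{eq:step} and $\eta u_j^\top Hu_j\le1$, we have $q(v_{k+1})\ge q(v_k)+\eta h_k^2-CsV^2$. Summing over the epoch,
\[
q(v^+)-q(v)\ge\frac{\eta\sigma^2}L-\frac{CsL^3\sigma^2}{\alpha^2}\ge\frac{\eta\sigma^2}{2L}.
\]
This propagates the first inequality in \eqref{eq:induction}. It also propagates the second, since $L_{\nu+1}\ge L$ and, by \eqref{eq:epoch},
\[
\frac{\alpha^2}{L^2}\big(|v^+|^2-|v|^2\big)\le\frac{C\alpha\sigma^2}L\le\frac{\eta\sigma^2}{2L}
\]
for small $\alpha$.

For the third, note that at the start of the epoch each trajectory is within $s^2$ of its own limit, which is critical. So the coordinate gradient of $f$ has norm at most $Cs^2$ at both points. The difference of these two gradients is $Hv+O(s|v|)$. Hence $|Hv|\le Cs^2$, and \eqref{eq:vH} yields
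\[
|v^+|\le|v|+2s^2\le CLs^2/\alpha\le s/2\le s_{\nu+1}.\qedhere
\]
\end{proof}

\subsection{Almost Sure Convergence}

We can now prove the general result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{assump}, let $x_0\in M$ be arbitrary, and let $S$ be the set of indices active at $x_0$. Almost surely, \eqref{eq:alg} converges to a critical point $x_\infty$ at which no unstable block meets $S$. In particular, $H_{x_\infty}$ is positive semidefinite on $\spn\{\xi_j(x_\infty):j\in S\}$.
\end{theorem}

\begin{proof}
Convergence is Cor.~\ref{coro:limit}. Fix $\Lambda$ such that the index sequence is $\Lambda$-fair with probability at least $\frac12$. Call a critical point $e\in K$ \emph{bad} if some unstable block $I$ at $e$ contains an index $j\in S$. For bad $e$, take $\kappa,n_1,U_1$ from Lem.~\ref{lem:words}, and then an open $U_e\subset U_1$ from Lem.~\ref{lem:pair}. Let $\pi(x)$ be the probability that the algorithm started at $x$ converges to a point of $\Sigma(e,U_e)$. We show that $\pi(x_0)=0$.

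The Markov property gives $1-\pi(x)=\sum_ip_i(1-\pi(T_ix))$, and therefore
\begin{equation}\label{eq:harnack}
1-\pi(T_wx)\le p^{-|w|}(1-\pi(x)).
\end{equation}
Suppose $\pi(x_0)>0$. By L\'evy's zero--one law, there is a trajectory with $x_\infty\in\Sigma(e,U_e)$ and $\pi(x_k)\to1$. All $T_i$ fix $x_\infty$. So for large $k$, every point $T_wx_k$ with $|w|\le n_0+n_1$ lies in $U_e\cap K$, and by \eqref{eq:harnack} it satisfies $\pi(T_wx_k)>\frac34$.

By Lem.~\ref{lem:active}, $g_j(T_{w_0}x_k)\ne0$ for some $w_0$ with $|w_0|\le n_0$. Lem.~\ref{lem:words}, applied at $T_{w_0}x_k$, gives two points that satisfy the hypothesis of Lem.~\ref{lem:pair} and at which $\pi>\frac34$. Drive both by the same random sequence. With probability greater than $1-\frac14-\frac14-\frac12=0$, the sequence is $\Lambda$-fair and both limits lie in $\Sigma(e,U_e)$. This contradicts Lem.~\ref{lem:pair}.

For each $r$, the bad points with Hessian of rank $r$ are covered by countably many sets $U_e$ with $e$ bad and $\operatorname{rank}H_e=r$. Hence $x_\infty$ is almost surely not bad. The last assertion follows because different blocks span $H_{x_\infty}$-orthogonal subspaces.
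\end{proof}

\begin{corollary}\label{coro:check}
Suppose that $g_j(x_0)\ne0$ for every $j$ such that $g_j$ is not identically zero. Then $x_\infty$ is almost surely not a strict saddle. If $f$ is also Morse--Bott, then $x_\infty$ is almost surely a local minimum.
\end{corollary}

\begin{proof}
If $g_j\equiv0$, then $\xi_j$ lies in the kernel of the Hessian at every critical point, by \eqref{eq:linear}. All other indices are active, and the $\xi_j$ span.
\end{proof}

The hypothesis holds for almost every $x_0$, and it can be checked for a given one. For randomized coordinate descent, it suffices that no partial derivative of $f$ vanishes at $x_0$.

\subsection{On the Orbit of the Active Directions}

When some directions are inactive, we need to know where the trajectory lives. Call the fields \emph{straight} if they vanish nowhere and each integral curve is a geodesic whose image is a closed embedded line or circle. Let $\varphi_j^t$ be the flow of $\xi_j$, so that $T_jx=\varphi_j^{-\eta g_j(x)}(x)$. Let $\mc O$ be the closure of the orbit of $x_0$ under the group generated by the flows $\varphi_j^t$, $j\in S$. The trajectory stays in $\mc O$.

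\begin{proposition}\label{prop:orbit}
If the fields are straight, then $g_j=0$ on $\mc O$ for all $j\notin S$. If in addition $\mc O$ is a submanifold, then almost surely $H_{x_\infty}$ is positive semidefinite on $\T_{x_\infty}\mc O$.
\end{proposition}

\begin{proof}
The closed set $Z=\bigcap_{j\notin S}Z_j$ contains $x_0$, is mapped into itself by each $T_i$, and is a common zero set of analytic functions. Let $x\in Z$ with $g_i(x)\ne0$. Since $T_i$ is injective, none of the points $T_i^rx$ is fixed by $T_i$. By \eqref{eq:descent} they are distinct and lie in a compact part of the integral curve of $\xi_i$ through $x$. By the identity theorem, this whole curve lies in $Z$.

For a word $(i_1,\dots,i_r)$ put $F_l(t_1,\dots,t_l)=\varphi_{i_l}^{t_l}\circ\dots\circ\varphi_{i_1}^{t_1}(x_0)$, with $F_0=x_0$. Call the word \emph{admissible} if $g_{i_l}\circ F_{l-1}\not\equiv0$ for all $l\le r$. These analytic functions are then non-zero on dense sets. By the previous paragraph and induction, the image of $F_r$ lies in $Z$.

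Setting times equal to zero shows that a concatenation of admissible words is admissible, and that its image contains the images of its parts. For each $i\in S$ there is an admissible word whose image contains a point with $g_i\ne0$: take a word witnessing activity and delete the letters that do not move the point. Concatenate these words for all $i\in S$. Any word with letters in $S$ can now be appended without losing admissibility. Hence $\mc O\subset Z$, which proves the first claim.

Let $H=H_{x_\infty}$ and $v\in\T_{x_\infty}\mc O$. Write $v=v_1+v_2$, where $v_1$ is a combination of the $\xi_j$ from blocks meeting $S$, and $v_2$ of the others. Then $H(v_1,v_2)=0$. For $j\notin S$ we have $H(v,\xi_j)=dg_j(v)=0$, so $H(v,v_2)=0$. Therefore $H(v,v)=H(v_1,v_1)\ge0$ by Thm.~\ref{thm:main}.
\end{proof}

\section{Examples in Low Dimensions}\label{sec:examples}

\paragraph{A trap.}
On the flat four-torus let $f=\sum_{i=1}^4\cos x^i$. In each of the planes $(x^1,x^2)$ and $(x^3,x^4)$, use the two coordinate directions and the diagonal. Any five of these six directions span, as Assumption~3.1 of \citet{MADS24} requires. From the non-critical point $(1,1,0,0)$, the last three directions are inactive, and for small $\eta$ the limit is almost surely the strict saddle $(\pi,\pi,0,0)$. So the discrete case of their convergence theorem needs a further condition on the initial point, such as that of Cor.~\ref{coro:check}.

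\paragraph{Escape through terms of high order.}
On the two-torus, use the coordinate directions and
\[
f(x,y)=-\cos x+\cos y+\beta\sin^{r}x\,\sin y,\qquad r\ge2 .
\]
The Hessian at the origin is $\operatorname{diag}(1,-1)$ for every $\beta$. Start at $(x_0,0)$ with small $x_0\ne0$. For $\beta=0$ the algorithm converges to the origin. For $\beta\ne0$ both partial derivatives are non-zero at the start, so the origin is avoided almost surely, however large $r$ is.

\paragraph{Smoothness is not enough.}
On the cylinder $\R\times S^1$ let $f(x,y)=\frac12x^2+\cos y+\chi(x)\sin y$, where $\chi$ is smooth, $\chi=0$ for $x\le1$ and $\chi=1$ for $x\ge2$. Use the coordinate directions. For small $\eta$, choose $y_0\approx\eta$ with $y_0=\eta(\cos y_0-\sin y_0)$. Both partial derivatives are non-zero at $(3,y_0)$. If the first step is in the $y$-direction, it lands on $y=0$. With positive probability, a run of $x$-steps then reaches $x<1$. From there the algorithm converges to the strict saddle at the origin. So Cor.~\ref{coro:check} fails for $C^\infty$ costs.

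\section{Major Application: Ground-State Preparation}\label{sec:quantum}

Let $A$ be a Hermitian operator on $\C^d$, shifted and scaled so that $0\le A\le1$. We begin with general directions and a general density matrix $\rho$. The cost on $\SU(d)$ is $J(U)=\tr(AU\rho U^*)$. Let $Q_1,\dots,Q_m$ be traceless Hermitian matrices of norm at most $1$ that span all traceless Hermitian matrices. The orbit of a non-zero matrix under a group 2-design spans in this sense \citep[Sec.~5]{MADS24}.

\begin{corollary}\label{coro:design}
Run \eqref{eq:alg} for $J$ with $\xi_j(U)=iQ_jU$ and $\eta<\frac12$. Suppose that each $g_j$ is either identically zero or non-zero at $U_0$. Then $U_k$ converges almost surely to a global minimum of $J$.
\end{corollary}

\begin{proof}
Use a bi-invariant metric. Since $\|[Q_j,[Q_j,A]]\|\le4\|A-\frac12\|\le2$, Assumption~\ref{assump} holds with $\ell=2$, by Rem.~\ref{rem:diffeo}. The function $J$ is Morse--Bott and all its local minima are global \citep[Sec.~1]{DKV83}. Apply Cor.~\ref{coro:check}.
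\end{proof}

\subsection{The Limit Energy of Random Pauli Descent}

For pure states and Pauli directions we can treat all initial states. Let $d=2^n$, and let $P$ range over the $d^2$ Pauli strings $\{I,X,Y,Z\}^{\otimes n}$. On the unit sphere of $\C^d$ consider the energy $E(\psi)=\langle\psi,A\psi\rangle$ and the fields $\xi_P(\psi)=iP\psi$. They span the tangent spaces, and their integral curves are great circles. Algorithm \eqref{eq:alg} becomes
\begin{equation}\label{eq:pauli}
\psi_{k+1}=e^{-i\eta\,g_{P_k}(\psi_k)P_k}\,\psi_k,\qquad g_P(\psi)=i\langle\psi,[A,P]\psi\rangle .
\end{equation}
Assumption~\ref{assump} holds for $\eta<\frac12$, and the fields are straight. The identity string only produces idle steps.

Put $W(\psi)=i[\psi\psi^*,A]$. Then
\begin{equation}\label{eq:W}
g_P=\tr(PW),\qquad W=\frac1d\sum_Pg_PP,\qquad iW(\psi)\psi=(A-E(\psi))\psi .
\end{equation}

A \emph{stabilizer code} is a non-zero joint eigenspace of a set of commuting Pauli strings \citep{Gottesman97}. The empty set gives $\C^d$. Strings with a common eigenvector commute, so an intersection of codes containing $\psi_0$ is again a code. Hence there is a smallest $A$-invariant stabilizer code containing $\psi_0$. We denote it by $\mc C(A,\psi_0)$.

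The next lemma is the easy direction. For Pauli symmetries of $A$, the mechanism is known from adaptive variational algorithms \citep{Shk23}.

\begin{lemma}\label{lem:trap}
Let $\mc C$ be an $A$-invariant stabilizer code containing $\psi_0$. Then every string active at $\psi_0$ preserves $\mc C$.
\end{lemma}

\begin{proof}
A string $P$ that commutes with all strings defining $\mc C$ preserves $\mc C$. Any other $P$ anticommutes with one of them, so $P\mc C\perp\mc C$. In that case $g_P(\psi)=2\operatorname{Re}\langle A\psi,iP\psi\rangle=0$ for $\psi\in\mc C$. Thus no step leaves $\mc C$, and strings of the second kind are inactive.
\end{proof}

Let $S$ be the set of strings active at $\psi_0$. Let $G$ be the closure of the group generated by the $e^{itP}$ with $P\in S$. It is a compact connected Lie group, and $\mc O=G\psi_0$. The cone
\[
\hat{\mc O}=\{\lambda\psi:\lambda\in\C\setminus\{0\},\ \psi\in\mc O\}
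\]
is a connected analytic submanifold that is closed in $\C^d\setminus\{0\}$.

\begin{lemma}\label{lem:span}
The cone $\hat{\mc O}$ is invariant under $e^{-tA}$ for all real $t$. If $\psi_0$ is not an eigenvector of $A$, then $\spn\hat{\mc O}=\mc C(A,\psi_0)$.
\end{lemma}

\begin{proof}
For $\psi\in\mc O$, Prop.~\ref{prop:orbit} and \eqref{eq:W} show that $W(\psi)$ is a real combination of strings in $S$. So $iW(\psi)$ lies in the Lie algebra of $G$, and $(A-E(\psi))\psi$ is tangent to $\mc O$. Hence the linear field $\psi\mapsto A\psi$ is tangent to $\hat{\mc O}$. This proves the first claim, and shows that $\spn\hat{\mc O}$ is $A$-invariant. By Lem.~\ref{lem:trap}, $\spn\hat{\mc O}\subset\mc C(A,\psi_0)$. It remains to show that $\spn\hat{\mc O}$ is a stabilizer code.

The span of $G$ is the unital $*$-algebra $\mc A$ generated by $S$, so $\spn\hat{\mc O}=\mc A\psi_0$. The commutant of $\mc A$ is spanned by the set $\mc R$ of strings that commute with all of $S$. Write $A\psi_0=E\psi_0+\tau\chi$, with $\tau>0$ and a unit vector $\chi\perp\psi_0$. Then
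\[
W(\psi_0)=i\tau(\psi_0\chi^*-\chi\psi_0^*)\in\mc A
\]
has the \emph{simple} eigenvalues $\pm\tau$, with eigenvectors $\chi_\pm=\psi_0\mp i\chi$. Every $R\in\mc R$ commutes with $W(\psi_0)$, so $R\chi_\pm=s_\pm(R)\chi_\pm$ with signs $s_\pm(R)$. Having a common eigenvector, the strings in $\mc R$ commute with each other. By the bicommutant theorem, $\mc A$ consists of all operators that preserve each joint eigenspace of $\mc R$.

Let $\mc C_\pm$ be the joint eigenspace containing $\chi_\pm$. Since $\psi_0=(\chi_++\chi_-)/2$, we get $\mc A\psi_0=\mc C_++\mc C_-$. If $s_+=s_-$, this is a code. Otherwise, pick $R_0$ with $s_+(R_0)\ne s_-(R_0)$, and let $\mc R'=\{R\in\mc R:s_+(R)=s_-(R)\}$. Every string in $\mc R\setminus\mc R'$ equals $\pm R_0R'$ for some $R'\in\mc R'$. So the joint eigenspace of $\mc R'$ containing $\psi_0$ splits under $R_0$ into exactly $\mc C_+$ and $\mc C_-$. Again $\mc C_++\mc C_-$ is a code.
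\end{proof}

\begin{theorem}\label{thm:code}
Let $0\le A\le1$ be any Hamiltonian on $n$ qubits, and let $\psi_0$ be any unit vector that is not an eigenvector of $A$. Run \eqref{eq:pauli} with $0<\eta<\frac12$ and i.i.d.\ Pauli strings, each having positive probability. Then almost surely $\psi_k$ converges to an eigenvector of $A$ in $\mc C(A,\psi_0)$, and its eigenvalue is
\[
\lambda_{\min}\big(A|_{\mc C(A,\psi_0)}\big).
\]
So the algorithm converges to a ground state with probability one if $\mc C(A,\psi_0)$ contains a ground state, and with probability zero otherwise.
\end{theorem}

\begin{proof}
The limit $e\in\mc O$ is a critical point, so $Ae=ae$ for some $a$. The Hessian at $e$ is $v\mapsto2\langle v,(A-a)v\rangle$. By Prop.~\ref{prop:orbit}, this form is almost surely non-negative on $\T_e\mc O$, and hence on $\T_e\hat{\mc O}=\T_e\mc O+\C e$.

Regard $e^\perp$ as a real Euclidean space, and let $\mc N=\{z\in e^\perp:e+z\in\hat{\mc O}\}$. Near $0$, this is a submanifold with tangent space $\mc V=\T_e\hat{\mc O}\cap e^\perp$. By Lem.~\ref{lem:span}, the symmetric linear maps $\Phi_t=e^{-t(A-a)}$ preserve $\mc N$. So they preserve $\mc V$ and its real orthogonal complement $\mc V'$ in $e^\perp$. For $t\ge0$ they do not increase norms on $\mc V$.

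Choose small balls $B\subset\mc V$ and $B'\subset\mc V'$ around $0$ such that $\mc N\cap(B\times B')$ is the graph of a map from $B$ into $\frac12B'$. Let $z$ lie on this graph. The $\mc V$-component of $\Phi_tz$ stays in $B$ for $t\ge0$. While the $\mc V'$-component is in $B'$, it is in $\frac12B'$, so by continuity it never leaves $B'$. Thus $\Phi_tz$ is bounded for $t\ge0$.

Let $\Pi$ be the spectral projector of $A$ onto the eigenvalues below $a$. Boundedness forces $\Pi z=0$, and also $\Pi e=0$. So $\Pi$ vanishes on a neighborhood of $e$ in $\hat{\mc O}$. By analyticity and connectedness it vanishes on $\hat{\mc O}$, and by Lem.~\ref{lem:span} on $\mc C(A,\psi_0)$. As $e\in\mc C(A,\psi_0)$, the lowest eigenvalue on this code is $a$.
\end{proof}

Exact gradient descent fails on the whole orthogonal complement of the ground space. Random Pauli descent fails only at excited eigenvectors and on the finitely many invariant codes inside that complement. In particular, one product state works for all Hamiltonians of which it is not an eigenvector.

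\begin{corollary}\label{coro:magic}
In Thm.~\ref{thm:code}, suppose that $\psi_0$ is not an eigenvector of any Pauli string other than the identity. Then the algorithm converges almost surely to a ground state, even if $\psi_0$ is orthogonal to all ground states. An example is $\psi_0=\big((|0\rangle+e^{i\pi/4}|1\rangle)/\sqrt2\big)^{\otimes n}$.
\end{corollary}

\begin{proof}
The only stabilizer code containing $\psi_0$ is $\C^d$.
\end{proof}

\begin{remark}
The stabilizer codes containing a computational basis state $|x\rangle$ are spanned by the affine subspaces of $\mathbb F_2^n$ through $x$. Consider a Heisenberg Hamiltonian on a connected graph, and a bit string $x$ of Hamming weight $0<h<n$. An invariant code containing $|x\rangle$ contains all bit strings of weight $h$, and their affine hull is a full parity class. The limit energy is therefore the minimum over all weights congruent to $h$ modulo $2$, whereas exact gradient descent keeps the weight $h$. The randomized algorithm conserves the parity of the magnetization, but not the magnetization itself.
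\end{remark}

\subsection{The Number of Iterations}

Thm.~\ref{thm:code} cannot come with a time bound that is uniform in $\psi_0$. By continuity, a state very close to a trapping code stays near it for a long time. We therefore give a bound for randomly perturbed initial states, with polylogarithmic dependence on the size of the perturbation. The proof again compares two trajectories.

\begin{theorem}\label{thm:rate}
There is an absolute constant $c>0$ such that the following holds. Let $0\le A\le1$, let $\psi$ be any unit vector, and let $\varepsilon,\delta,\sigma\in(0,1)$. Let $\psi_0$ be the normalization of $\psi+\sigma\zeta$, where $\zeta$ has independent circular complex Gaussian entries of variance $1/d$. Put
\[
L=\log\frac{64\sqrt d}{\sigma\delta^3},\qquad\eta=\frac{c\,\varepsilon\delta^2}L,\qquad k_*=\Big\lceil\frac{dL}{\eta\varepsilon}\Big\rceil=O\Big(\frac{2^nL^2}{\varepsilon^2\delta^2}\Big).
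\]
Run \eqref{eq:pauli} with uniformly random Pauli strings. Then $E(\psi_{k_*})\le\lambda_{\min}(A)+\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Subtracting $\lambda_{\min}(A)$ does not change the algorithm, so assume it is $0$. Extend $E$ and $g_P$ to $\phi\ne0$ by evaluating them at $\phi/\|\phi\|$, and set
\begin{equation}\label{eq:F}
F_P(\phi)=\Big(1-\frac\eta dE(\phi)\Big)e^{-i\eta g_P(\phi)P}\phi .
\end{equation}
Let $\phi_0=\psi+\sigma\zeta$ and $\phi_{k+1}=F_{P_k}(\phi_k)$. Then $\psi_k=\phi_k/\|\phi_k\|$. The energy never increases, so a failing run satisfies $\|\phi_{k_*}\|\le e^{-L}\|\phi_0\|$.

Obtain $\phi_0'$ by resampling the component of $\zeta$ along a fixed ground state, and drive it with the same strings. Given the strings and the other components of $\zeta$, the two runs are i.i.d. By Jensen's inequality, it suffices to show that both fail with probability at most $\delta^2$.

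Put $D_k=\phi_k-\phi_k'$ and $Y_k=D_k-D_0$. Since $AD_0=0$, we have $\langle Y_k,AD_k\rangle=\langle Y_k,AY_k\rangle\ge0$. Lem.~\ref{lem:moments} then gives
\[
\E\big[\|Y_{k+1}\|^2\,\big|\,\text{past}\big]\le\|Y_k\|^2+\frac{C\eta^2}d\big(\|Y_k\|^2+\|D_0\|^2\big).
\]
Given the initial vectors, it follows that $\E\|Y_{k_*}\|^2\le(e^{C\eta^2k_*/d}-1)\|D_0\|^2$. Here $\eta^2k_*/d\le2c\delta^2$. For small $c$, Markov's inequality shows that $\|D_{k_*}\|\ge\frac12\|D_0\|$ except with probability $\delta^2/2$.

The variable $\|D_0\|^2$ is exponential with mean $2\sigma^2/d$. So $\|D_0\|\ge\sigma\delta/\sqrt{2d}$ except with probability $\delta^2/4$. Since $\E\|\phi_0\|\le2$, also $\|\phi_0\|+\|\phi_0'\|\le16/\delta^2$ except with probability $\delta^2/4$. Outside these three events, failure of both runs would give
\[
\frac{\sigma\delta}{2\sqrt{2d}}\le\|D_{k_*}\|\le\frac{16}{\delta^2}e^{-L}=\frac{\sigma\delta}{4\sqrt d},
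\]
which is false.
\end{proof}

\begin{remark}
The factor $2^n$ is necessary for uniformly random strings. By \eqref{eq:W}, $\E_Pg_P^2=\tr(W^2)/d\le1/(2d)$. A step with $\eta<\frac12$ lowers the energy by at most $\frac32\eta g_P^2$. So $k$ steps lower the expected energy by less than $k/d$.
\end{remark}

\section{Conclusion, Discussion, and Outlook}

For analytic data satisfying Assumption~\ref{assump}, a strict saddle can capture randomized gradient descent only if every direction in each of its unstable blocks is inactive from the start (Thm.~\ref{thm:main}). For pure states and Pauli directions, this condition is governed by stabilizer codes. They determine the limit energy from every initial state that is not already an eigenvector (Thm.~\ref{thm:code}).

The results have limits. All of them assume exact derivatives and sampling probabilities that do not depend on the current point. For costs that are not Morse--Bott, a positive semidefinite Hessian does not imply a local minimum. Thm.~\ref{thm:rate} uses a perturbation in Hilbert space, which we do not claim can be produced by a short circuit, and its bound is exponential in $n$.

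Two questions remain open. The first is to bound the running time from an unperturbed state in terms of how far the instance is from having a trapping code. The second concerns mixed states. For them, Prop.~\ref{prop:orbit} gives a second-order critical point on the orbit of the group generated by the active strings. We do not know whether it is always a global minimum on that orbit.

\appendix
\section{A Technical Result}

\begin{lemma}\label{lem:moments}
Let $0\le A\le1$ and $0<\eta<\frac12$, let $P$ be a uniformly random Pauli string, and let $F_P$ be as in \eqref{eq:F}. For non-zero $\phi,\phi'$ put $D=\phi-\phi'$ and $\Delta=F_P(\phi)-F_P(\phi')-D$. Then, with an absolute constant $C$,
\[
\Big\|\E\Delta+\frac\eta dAD\Big\|\le\frac{C\eta^2}d\|D\|,\qquad\E\|\Delta\|^2\le\frac{C\eta^2}d\|D\|^2 .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that the segment from $\phi'$ to $\phi$ misses $0$. We integrate along this segment. Since $F_P$ is homogeneous of degree one, it suffices to prove the corresponding bounds for its derivative at a unit vector $\phi$ in a unit direction $v$. Denote this derivative by a dot.

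Put $\vartheta=\eta g_P$ and $s=\eta E/d$, so that $|s|,|\dot s|\le C\eta/d$. Both $W$ and $\dot W$ have trace norm at most $C$. For Hermitian $B$, Parseval's identity gives $\E\,\tr(PB)^2=\tr(B^2)/d$. Hence
\[
|\vartheta|,|\dot\vartheta|\le C\eta,\qquad\E\vartheta^2,\ \E\dot\vartheta^2\le C\eta^2/d .
\]
Differentiating \eqref{eq:F} gives
\[
\dot F_P=e^{-i\vartheta P}\big((1-s)(v-i\dot\vartheta P\phi)-\dot s\phi\big)=v-\big(i\vartheta Pv+i\dot\vartheta P\phi+sv+\dot s\phi\big)+R,
\]
where $\|R\|\le C(\vartheta^2+\dot\vartheta^2+\eta^2/d^2)$. So $\E\|R\|$, $\E\|R\|^2$ and the second moment of the last bracket are all at most $C\eta^2/d$. That bracket is the derivative of $i\vartheta P\phi+s\phi$. By \eqref{eq:W},
\[
\E\big[i\vartheta P\phi+s\phi\big]=\frac\eta d(A-E)\phi+\frac\eta dE\phi=\frac\eta dA\phi .
\]
Hence the bracket has mean $\frac\eta dAv$, and both bounds follow.
\end{proof}

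\begin{thebibliography}{99}

\bibitem[Absil et~al.(2005)]{AMA05}
P.-A. Absil, R.~Mahony, B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 531--547, 2005.

\bibitem[Brockett(1991)]{Bro91}
R.~W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. \emph{Linear Algebra Appl.} 146, 79--91, 1991.

\bibitem[Chen et~al.(2023)]{CLL23}
Z.~Chen, Y.~Li, J.~Lu. On the global convergence of randomized coordinate gradient descent for nonconvex optimization. \emph{SIAM J. Optim.} 33, 2023. arXiv:2101.01323.

\bibitem[Chen et~al.(2025)]{CLL25}
Z.~Chen, Y.~Li, Z.~Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.

\bibitem[Duistermaat et~al.(1983)]{DKV83}
J.~J. Duistermaat, J.~A.~C. Kolk, V.~S. Varadarajan. Functions, flows and oscillatory integrals on flag manifolds and conjugacy classes in real semisimple Lie groups. \emph{Compositio Math.} 49, 309--398, 1983.

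\bibitem[Frisch(1967)]{Frisch67}
J.~Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. \emph{Invent. Math.} 4, 118--138, 1967.

\bibitem[Gottesman(1997)]{Gottesman97}
D.~Gottesman. \emph{Stabilizer Codes and Quantum Error Correction}. PhD thesis, Caltech, 1997.

\bibitem[Helmke and Moore(1994)]{HM94}
U.~Helmke, J.~B. Moore. \emph{Optimization and Dynamical Systems}. Springer, 1994.

\bibitem[Jin et~al.(2017)]{Jin17}
C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade, M.~I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017. arXiv:1703.00887.

\bibitem[Lai et~al.(2026)]{Lai26}
Z.~Lai, H.~Nie, J.~Wu, D.~An. Quantum circuit design from a retraction-based Riemannian optimization framework. arXiv:2602.20605, 2026.

\bibitem[Lee et~al.(2019)]{Lee19}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.} 176, 311--337, 2019.

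\bibitem[{\L}ojasiewicz(1965)]{Loja65}
S.~{\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES notes, 1965.

\bibitem[Magann et~al.(2023)]{MEA23}
A.~B. Magann, S.~E. Economou, C.~Arenz. Randomized adaptive quantum state preparation. \emph{Phys. Rev. Research} 5, 033227, 2023.

\bibitem[Malvetti et~al.(2024)]{MADS24}
E.~Malvetti, C.~Arenz, G.~Dirr, T.~Schulte-Herbr\"uggen. Randomized gradient descents on Riemannian manifolds: almost sure convergence to global minima in and beyond quantum optimization. arXiv:2405.12039, 2024.

\bibitem[Pervez et~al.(2025)]{Pervez25}
M.~Pervez, A.~Haqq, N.~A. McMahon, C.~Arenz. Riemannian gradient descent-based quantum algorithms for ground state preparation with guarantees. arXiv:2512.13401, 2025.

\bibitem[Ren et~al.(2023)]{RTL23}
Z.~Ren, Y.~Tang, N.~Li. Escaping saddle points in zeroth-order optimization: the power of two-point estimators. \emph{ICML}, 2023. arXiv:2209.13555.

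\bibitem[Shkolnikov et~al.(2023)]{Shk23}
V.~O. Shkolnikov, N.~J. Mayhall, S.~E. Economou, E.~Barnes. Avoiding symmetry roadblocks and minimizing the measurement overhead of adaptive variational quantum eigensolvers. \emph{Quantum} 7, 1040, 2023.

\bibitem[Wiersema and Killoran(2023)]{WK23}
R.~Wiersema, N.~Killoran. Optimizing quantum circuits with Riemannian gradient flow. \emph{Phys. Rev. A} 107, 062421, 2023.

\end{thebibliography}

\end{document}
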